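\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\taum}{\tau_\text{m}}
\newcommand{\lrk}[1]{\left\langle #1 \right\rangle}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{Zero-Lag Correlations of Level Crossings in Integrate-and-Fire Neurons: A Shooting Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Colored input noise in a leaky integrate-and-fire neuron can be approximately replaced by a hazard rate built from the statistics of threshold crossings. The central exact result behind this mapping is Schwalger's formula for the zero-lag auto-correlation of upcrossings of a moving barrier by a non-stationary, overdamped particle driven by Ornstein-Uhlenbeck noise. It was derived by expanding the inverse and the determinant of a nearly singular $4\times4$ covariance matrix. Here we give a short proof that needs no two-time covariances of the particle. For a given realization of the noise, exactly one initial speed brings the particle back to the barrier after a given lag. Solving for this speed turns the two-point upcrossing density into a plain average over the noise, and the zero-lag limit follows by continuity. The proof holds at every positive time at which the barrier speed changes by $o(\sqrt{\tau})$ over a lag $\tau$, in particular for all barriers with Lipschitz speed. An example shows that $o$ cannot be replaced by $O$. We also obtain the zero-lag limit for constant levels and stationary Gaussian processes whose velocity correlation function has a kink.
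\end{abstract}

\section{Introduction}
\label{sec:intro}

Cortical neurons receive fluctuating synaptic currents on top of signals that vary in time. Biophysical models place these fluctuations in the input, whereas population equations are easier to handle if spikes are drawn from a hazard rate \cite{GerKis14}. Several approximate mappings from the first description to the second have therefore been proposed \cite{PleGer00,ChiGra08,Sch21}. The mapping of Schwalger \cite{Sch21} starts from the rate $f_1(t)$ at which the freely evolving membrane potential crosses the threshold from below, and corrects this rate for correlations between crossings. The size of the correction is set by the main exact result of that work, a closed formula for the two-point upcrossing density $f_2(t,t+\tau)$ in the limit $\tau\to0$.

This limit is delicate because the joint Gaussian distribution of the two positions and the two velocities degenerates when the times merge. For stationary processes of the relevant roughness and a constant level, the limit was studied by Longuet-Higgins \cite{Lon62} and by Burak, Lewallen and Sompolinsky \cite{BurLew09}. Stationary formulas at finite lag are available in terms of Owen's $T$ function \cite{MeeAlb19,RawMor26}. For a non-stationary process and a moving barrier, the only derivation we know is the original one \cite[Sec.~A.5]{Sch21}. It computes four two-time correlation functions and two time-shifted moments. It then expands the quadratic form of the inverse $4\times4$ covariance matrix to orders $\tau^{-1}$ and $\tau^0$, expands the determinant to order $\tau^4$, and applies a saddle-point argument.

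In this paper, we avoid the degenerate distribution altogether. We fix the noise and solve for the speed at the first crossing that produces the second one, as in the shooting method for boundary value problems. The ingredients have precedents. Splitting a path after a crossing into a term proportional to the crossing speed and an independent remainder goes back to Slepian \cite{Sle63}. Solving the crossing conditions for a few variables and averaging over the others is the method of Zaporozhets and of G\"otze, Kaliada and Zaporozhets for zeros of random polynomials \cite[Theorem~2.1]{GotKal15}. The connection between short crossing intervals and integrated Brownian motion was used by Wong \cite{Won66} and Sire \cite{Sir08}. Our contribution is to combine these ideas into a short proof of Schwalger's formula. No result of these works is assumed.

In Sec.~\ref{sec:model}, we recall the model and define the upcrossing densities. In Sec.~\ref{sec:theory}, we state an exact representation of $f_2$ and its zero-lag limit. The limit requires that the barrier speed change by $o(\sqrt\tau)$ over a lag $\tau$. We then explain how the limit enters the hazard rate. The complete proof occupies Appendix~\ref{app:proof}. Appendix~\ref{app:more} contains two complements that the proof does not need.

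\section{Leaky integrate-and-fire model and the associated level-crossing problem}
\label{sec:model}

Consider a leaky integrate-and-fire neuron with membrane time constant $\taum=1/\gamma$, stimulus $\mu(t)$ and threshold $V_\text{T}$. Without resetting, its mean membrane potential obeys $\taum\dot u=-u+\mu(t)$. The deviation $x$ from the mean obeys
\begin{equation}
\label{eq:model}
\dot x=-\gamma x+y,\qquad \tau_y\dot y=-y+\sqrt{2D}\,\xi(t),
\end{equation}
where $\gamma,\tau_y,D>0$ and $\xi$ is standard Gaussian white noise. As in \cite{Sch21}, $x(0)=0$, and $y(0)\sim\mathcal N(0,\sigma_y^2)$ with $\sigma_y^2=D/\tau_y$ is independent of $\xi$. Threshold crossings of the membrane potential are crossings of the differentiable barrier $b(t)=V_\text{T}-u(t)$ by $x(t)$.

Eliminating $y$ gives
\begin{equation}
\label{eq:osc}
\ddot x+\kappa\dot x+\omega^2x=a\,\xi(t),\qquad
\kappa=\gamma+\frac1{\tau_y},\quad \omega^2=\frac{\gamma}{\tau_y},\quad a^2=\frac{2\sigma_y^2}{\tau_y}.
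\end{equation}
The noiseless solution with $G(0)=0$ and $\dot G(0)=1$ is $G(s)=\int_0^se^{-\gamma(s-r)-r/\tau_y}\,\dd r$. We will only use that
\begin{equation}
\label{eq:G}
G(s)>0\quad(s>0),\qquad G(s)=s+O(s^2),\quad \dot G(s)=1+O(s)\quad(s\to0).
\end{equation}

The moments $\sigma_x^2(t)=\lrk{x^2}$ and $\sigma_{xy}(t)=\lrk{xy}$ start at zero and solve
\begin{equation}
\label{eq:moments}
\frac{\dd\sigma_x^2}{\dd t}=2(\sigma_{xy}-\gamma\sigma_x^2),\qquad
\frac{\dd\sigma_{xy}}{\dd t}=\sigma_y^2-\kappa\sigma_{xy}.
\end{equation}
The determinant $\Delta=\sigma_x^2\sigma_y^2-\sigma_{xy}^2$ is positive for $t>0$ (Sec.~\ref{app:exact}). Substituting $y=\gamma x+\dot x$ into the Gaussian density of $(x,y)$ gives the density of $(x(t),\dot x(t))$ at a point $(b,\dot b)$:
\begin{equation}
\label{eq:p}
p_t(b,\dot b)=\frac{e^{-B(b,\dot b,t)}}{2\pi\sqrt\Delta},\qquad
B(b,\dot b,t)=\frac{\sigma_y^2b^2-2\sigma_{xy}b(\gamma b+\dot b)+\sigma_x^2(\gamma b+\dot b)^2}{2\Delta}.
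\end{equation}

Write $b_i=b(t_i)$ and $\dot b_i=\dot b(t_i)$. The one- and two-point upcrossing densities are defined by the Kac-Rice integrals \cite{Ric45,AzaWsc09}
\begin{align}
\label{eq:f1def}
f_1(t_1)&=\int_0^\infty w\,p_{t_1}(b_1,\dot b_1+w)\,\dd w,\\
\label{eq:f2def}
f_2(t_1,t_2)&=\int_0^\infty\!\!\int_0^\infty w_1w_2\,p_{t_1,t_2}(b_1,\dot b_1+w_1,b_2,\dot b_2+w_2)\,\dd w_1\dd w_2.
\end{align}
Here, $t_1\ne t_2$ are positive, and $p_{t_1,t_2}$ is the Gaussian density of $(x(t_1),\dot x(t_1),x(t_2),\dot x(t_2))$. The normalized auto-correlation function of upcrossings is $R(t,t')=f_2(t,t')/[f_1(t)f_1(t')]-1$. Our goal is its limit $R_0(t)$ for $t'\to t$.

\section{Level-crossing correlations for a moving barrier}
\label{sec:theory}

\subsection{Shooting representation of the two-point density}
\label{sec:shoot}

Fix $t_1>0$ and $t_2=t_1+\tau$ with $\tau>0$. Let $x_*$ be the solution of Eq.~\eqref{eq:osc} that starts at time $t_1$ tangentially to the barrier, $x_*(t_1)=b_1$ and $\dot x_*(t_1)=\dot b_1$. Its signed distance from the barrier is
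\begin{equation}
Z(s)=x_*(t_1+s)-b(t_1+s).
\end{equation}
If we keep the noise and raise the initial speed by $w$, then by linearity the distance becomes $Z(s)+wG(s)$. Exactly one value of $w$ makes it vanish at $s=\tau$. This value and the resulting relative speed at time $t_2$ are
\begin{equation}
\label{eq:v}
v_1=-\frac{Z(\tau)}{G(\tau)},\qquad v_2=\dot Z(\tau)+v_1\dot G(\tau).
\end{equation}
With the notation $v^+=\max(v,0)$, we find for every differentiable barrier and every lag (Sec.~\ref{app:exact})
\begin{equation}
\label{eq:exact}
f_2(t_1,t_2)=\frac{1}{G(\tau)}\lrk{v_1^+v_2^+\,p_{t_1}(b_1,\dot b_1+v_1)}.
\end{equation}
The average runs over the noise between $t_1$ and $t_2$, without any conditioning.

\subsection{The auto-correlation function at zero time lag}
\label{sec:zero}

Equation~\eqref{eq:exact} shows why $f_2$ stays finite and non-zero at small lags. The velocity is locally a Brownian motion, so $v_1$ and $v_2$ are of order $\sqrt\tau$, and their product compensates $G(\tau)\sim\tau$. The remaining factor is just the one-time density. The precise result, proved in Secs.~\ref{app:speeds} and \ref{app:limit}, is Schwalger's formula:

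\medskip\noindent
\emph{Let $t>0$, and let the differentiable barrier satisfy}
\begin{equation}
\label{eq:cond}
\dot b(t+s)-\dot b(t)=o\bigl(|s|^{1/2}\bigr),\qquad s\to0.
\end{equation}
\emph{Then, with $b$, $\dot b$ and all moments evaluated at time $t$,}
\begin{equation}
\label{eq:main}
\lim_{t'\to t}f_2(t,t')=\frac{3\sqrt3-\pi}{36\pi}\,a^2\,p_t(b,\dot b)
=\frac{3\sqrt3-\pi}{36\pi^2}\,\frac{\sigma_y^2/\tau_y}{\sqrt{\sigma_x^2\sigma_y^2-\sigma_{xy}^2}}\,e^{-B(b,\dot b,t)}.
\end{equation}
\emph{If Eq.~\eqref{eq:cond} holds on one side of $t$, then Eq.~\eqref{eq:main} holds for the limit from that side.}

\medskip
Condition~\eqref{eq:cond} makes explicit a regularity that the original derivation also needs. In \cite{Sch21}, the barrier is introduced as differentiable, but the calculation uses $b(t+\tau)=b+\dot b\tau+O(\tau^2)$ and replaces $\dot b(t+\tau)$ by $\dot b(t)$. If that expansion is locally uniform in $t$, then $\dot b$ is locally Lipschitz, which is more than Eq.~\eqref{eq:cond} asks. On the other hand, the limit may fail to exist for a continuously differentiable barrier that satisfies the expansion at $t$ and Eq.~\eqref{eq:cond} with $O$ in place of $o$ (Sec.~\ref{app:rough}). For a neuron with a continuous stimulus, $\dot b=(u-\mu)/\taum$, so the condition reads $\mu(t+s)-\mu(t)=o(|s|^{1/2})$.

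To obtain $R_0$, we substitute $w=\sqrt{2\Delta}\,r/\sigma_x$ in Eq.~\eqref{eq:f1def}. Then $B(b,\dot b+w,t)=B(b,\dot b,t)+2\zeta r+r^2$, and we recover the known rate
\begin{equation}
f_1=\frac{\sqrt\Delta}{2\pi\sigma_x^2}H(\zeta)e^{-B},\qquad
\zeta=\frac{(\gamma\sigma_x^2-\sigma_{xy})b+\sigma_x^2\dot b}{\sqrt{2\Delta}\,\sigma_x},
\end{equation}
where $H(\zeta)=\int_0^\infty2re^{-r^2-2\zeta r}\,\dd r=1-\sqrt\pi\,\zeta e^{\zeta^2}\operatorname{erfc}(\zeta)$. Under condition~\eqref{eq:cond}, we therefore have
\begin{equation}
\label{eq:R0}
R_0(t)=\beta\,\frac{\sigma_y^2\sigma_x^4}{\tau_y\Delta^{3/2}}\,\frac{e^{B(b,\dot b,t)}}{H(\zeta)^2}-1,\qquad \beta=\frac{3\sqrt3-\pi}{9}.
\end{equation}

For a constant barrier and $t\to\infty$, Eq.~\eqref{eq:moments} gives $\sigma_{xy}=\gamma\sigma_x^2$ and $\sigma_y^2=\kappa\gamma\sigma_x^2$. Hence $\Delta=\omega^2\sigma_x^4$, $\zeta=0$ and $B=b^2/(2\sigma_x^2)$. Equation~\eqref{eq:R0} then becomes the stationary formula of \cite{Sch21},
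\begin{equation}
R_0=\beta\,\frac{1+\gamma\tau_y}{\sqrt{\gamma\tau_y}}\exp\left(\frac{b^2}{2\sigma_x^2}\right)-1.
\end{equation}
Its smallest value is $2\beta-1\approx-0.543$, attained at $b=0$ and $\gamma\tau_y=1$.

\subsection{Local hazard function}

The mapping to escape noise proposed in \cite{Sch21} uses the hazard rate
\begin{equation}
\label{eq:hazard}
\lambda(t)\approx\frac{f_1(t)}{1+R_0(t)z(t)},\qquad \dot z=-\frac{z}{\taum+\tau_y}+f_1(t),\qquad z(0)=0.
\end{equation}
Its two exact inputs are the functions $f_1$ and $R_0$ obtained above. Equation~\eqref{eq:hazard} itself is presented in \cite{Sch21} as a heuristic approximation supported by simulations, and we make no claim about its accuracy.

\section{Discussion}
\label{sec:discussion}

We proved the zero-lag formula by a linear change of variables, an integration of the equation of motion over the lag, and an integral over an angle. The singularity that complicates the covariance calculation is reduced to the scalar factor $1/G(\tau)$. Leading orders suffice throughout, and the case $\gamma\tau_y=1$ needs no separate treatment. The proof also explains the form of the result. In the matrix expansion, the exponent $B$ of the one-time density reappears only at the end of the calculation. In Eq.~\eqref{eq:exact}, this density is a factor from the start, and only its boundedness and continuity are used.

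The usual way to remove the degeneracy of Kac-Rice densities is to pass to divided differences \cite{Cuz75,AncLet21}. Adapted to a Brownian velocity, that method would need an estimate like the one in Sec.~\ref{app:speeds} and, in addition, the convergence of a rescaled joint or conditional density. The shooting representation has no such step, because the two crossing conditions are solved exactly before the limit is taken.

The argument also gives the zero-lag limit for constant levels and stationary Gaussian processes whose velocity correlation function has a kink (Sec.~\ref{app:stat}). The appendix of \cite{Sch21} further lists decay rates of $f_2$ for smoother stationary processes. These do not concern the neuron model and are not treated here.

\appendix

\section{Proof of the zero-lag formula}
\label{app:proof}

\subsection{Exact expression at finite time lag}
\label{app:exact}

Let $W(s)=\int_0^s\xi(t_1+r)\,\dd r$. The state $(x,\dot x)$ at time $t_1+\tau$ is a linear function of the state at time $t_1$ plus the independent Gaussian vector
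\[
a\int_0^\tau\bigl(G(\tau-s),\dot G(\tau-s)\bigr)\,\dd W(s).
\]
This vector is non-degenerate, because $G(0)=0$ and $\dot G(0)=1$ make $G$ and $\dot G$ linearly independent on $[0,\tau]$. Hence $(Z(\tau),\dot Z(\tau))$ has a Gaussian density $q$. The same observation for the interval $[0,t]$ gives $\Delta(t)>0$. Thus $p_t(b,\dot b)$ is jointly continuous in $(t,b,\dot b)$, and it is bounded when $t$ ranges over a compact subset of $(0,\infty)$.

A path started from $(b_1,\dot b_1+w_1)$ has distance $Z+w_1G$ from the barrier. By the Markov property,
\begin{equation}
\label{eq:markov}
p_{t_1,t_2}(b_1,\dot b_1+w_1,b_2,\dot b_2+w_2)=p_{t_1}(b_1,\dot b_1+w_1)\;q\bigl(-w_1G(\tau),\,w_2-w_1\dot G(\tau)\bigr).
\end{equation}
By Eq.~\eqref{eq:v}, $(Z(\tau),\dot Z(\tau))=(-v_1G(\tau),\,v_2-v_1\dot G(\tau))$. This linear map has Jacobian $G(\tau)$ in absolute value. The last factor in Eq.~\eqref{eq:markov} is therefore the density of $(v_1,v_2)$ at $(w_1,w_2)$, divided by $G(\tau)$. Inserting it into Eq.~\eqref{eq:f2def} gives Eq.~\eqref{eq:exact}.

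\subsection{Crossing speeds for small time lag}
\label{app:speeds}

Since $f_2$ is symmetric, we may take $t_1=\min(t,t')$ and $\tau=|t-t'|\to0$. Error terms are measured in the norm $\|X\|=\lrk{X^2}^{1/2}$ and are uniform in $0\le s\le\tau$. Integrating Eq.~\eqref{eq:osc} gives
\begin{equation}
\dot Z(s)=aW(s)-\int_{t_1}^{t_1+s}(\kappa\dot x_*+\omega^2x_*)\,\dd r-\bigl[\dot b(t_1+s)-\dot b(t_1)\bigr]=aW(s)+o(\sqrt\tau).
\end{equation}
Indeed, the integral is $O(\tau)$, because $(x_*,\dot x_*)$ solves a linear equation with bounded initial values and so has bounded norm. The bracket is $o(\sqrt\tau)$ by Eq.~\eqref{eq:cond}, because both times lie within $\tau$ of $t$.

A second integration gives $Z(\tau)=a\int_0^\tau(\tau-s)\,\dd W(s)+o(\tau^{3/2})$. With Eqs.~\eqref{eq:G} and \eqref{eq:v}, we obtain
\begin{equation}
\label{eq:U}
\frac{v_i}{\sqrt{G(\tau)}}=aU_i+o(1),\qquad
U_1=\int_0^\tau\Bigl(\frac s\tau-1\Bigr)\frac{\dd W(s)}{\sqrt\tau},\qquad
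U_2=\int_0^\tau\frac s\tau\,\frac{\dd W(s)}{\sqrt\tau}.
\end{equation}
For every $\tau$, the pair $(U_1,U_2)$ is centered Gaussian with variances $\int_0^1r^2\,\dd r=1/3$ and covariance $\int_0^1r(r-1)\,\dd r=-1/6$.

\subsection{Limit of vanishing time lag}
\label{app:limit}

Let $P=p_{t_1}(b_1,\dot b_1+v_1)$ and $p=p_t(b(t),\dot b(t))$. By Sec.~\ref{app:exact}, $P$ is bounded by a constant $M$ and tends to $p$ in probability, so that $\|P-p\|\to0$. The map $v\mapsto v^+$ is Lipschitz, so Eq.~\eqref{eq:U} also holds for the positive parts. Equation~\eqref{eq:exact} and the Cauchy-Schwarz inequality now give
\begin{equation}
\label{eq:error}
\Bigl|f_2(t,t')-a^2p\lrk{U_1^+U_2^+}\Bigr|\le
M\lrk{\Bigl|\frac{v_1^+v_2^+}{G(\tau)}-a^2U_1^+U_2^+\Bigr|}+a^2\|U_1U_2\|\,\|P-p\|\longrightarrow0.
\end{equation}

It remains to compute the constant. The correlation coefficient of $U_1$ and $U_2$ is $-1/2=\cos(2\pi/3)$. We can thus write $U_{1,2}=\rho\cos(\theta\pm\pi/3)/\sqrt3$, where $(\rho,\theta)$ are the polar coordinates of a standard planar Gaussian vector. The angle $\theta$ is uniform on $(-\pi,\pi]$ and independent of $\rho$, and $\lrk{\rho^2}=2$. Both $U_i$ are positive exactly when $|\theta|<\pi/6$, and $U_1U_2=\rho^2(\cos2\theta-\frac12)/6$. Hence
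\begin{equation}
\lrk{U_1^+U_2^+}=\frac1{6\pi}\int_{-\pi/6}^{\pi/6}\Bigl(\cos2\theta-\frac12\Bigr)\dd\theta=\frac{3\sqrt3-\pi}{36\pi}.
\end{equation}
This is the first equality in Eq.~\eqref{eq:main}. The second follows from Eq.~\eqref{eq:p} and $a^2=2\sigma_y^2/\tau_y$. \hfill$\square$

\section{Rough barriers and other Gaussian processes}
\label{app:more}

\subsection{A barrier for which the limit does not exist}
\label{app:rough}

In dimensionless units, let $b(t)=b_0$ and $b(t+s)=b_0+s^2\sin(|s|^{-1/2})$ for small $s\neq0$. This barrier is continuously differentiable, with $\dot b(t)=0$, $b(t+s)=b_0+O(s^2)$ and $\dot b(t+s)=O(|s|^{1/2})$. For $\tau>0$,
\[
\dot b(t+\tau)=-c\sqrt\tau+O(\tau),\qquad c=\tfrac12\cos(\tau^{-1/2}).
\]
Take $t_1=t$. The path $x_*$ is the same as for the constant barrier $b_0$. Compared with that case, $Z(\tau)$ changes by $O(\tau^2)$ and $\dot Z(\tau)$ by $c\sqrt\tau+O(\tau)$. Thus Eq.~\eqref{eq:U} holds with $aU_2$ replaced by $aU_2+c$.

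Every value $c\in[-\frac12,\frac12]$ is attained along a sequence $\tau\to0$. Along this sequence, the estimate in Eq.~\eqref{eq:error} gives
\[
f_2(t,t+\tau)\longrightarrow p_t(b_0,0)\lrk{aU_1^+\,(aU_2+c)^+}.
\]
The right-hand side is strictly increasing in $c$, because $(U_1,U_2)$ has a positive density. Therefore $f_2(t,t+\tau)$ has no limit.

\subsection{Stationary Gaussian processes with a kink in the velocity correlation}
\label{app:stat}

Let $b$ be constant, and let $x$ be a centered stationary Gaussian process. Assume that its correlation function $C$ is twice continuously differentiable, with
\[
C''(\tau)=c_2+c_3|\tau|+o(\tau),\qquad c_2<0<c_3.
\]
Gaussian regression gives $x(s)=F(s)x(0)+G(s)\dot x(0)+N(s)$, where $F=C/C(0)$, $G=C'/c_2$, and the process $N$ is independent of $(x(0),\dot x(0))$. This $G$ satisfies Eq.~\eqref{eq:G} for small $s$, and $\dot F(s)=O(s)$. Put $Z=b(F-1)+N$ and define $v_1,v_2$ by Eq.~\eqref{eq:v}.

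Then $\dot Z(s)=\dot x(s)-\dot x(0)+O(s)$ in norm. Uniformly for $s,s'\in[0,\tau]$, it follows that
\[
\langle\dot Z(s)\rangle=O(\tau),\qquad \langle\dot Z(s)\dot Z(s')\rangle=2c_3\min(s,s')+o(\tau).
\]
To leading order, these are the moments of $aW$ with $a^2=2c_3$. The mean and covariance of the Gaussian pair $(v_1,v_2)/\sqrt{G(\tau)}$ therefore converge to those of $a(U_1,U_2)$. In particular, the pair is non-degenerate for small $\tau$. The independence of $N$ then gives Eq.~\eqref{eq:markov}, and hence Eq.~\eqref{eq:exact}, with the stationary density $p$ of $(x,\dot x)$.

Using square roots of the covariance matrices, we can realize the pair as $a(U_1,U_2)+o(1)$, so Sec.~\ref{app:limit} applies unchanged. Since $f_1=|c_2|\,p(b,0)$, we obtain
\begin{equation}
\lim_{\tau\to0}\frac{f_2(t,t+\tau)}{f_1}=\frac{3\sqrt3-\pi}{18\pi}\,\frac{c_3}{|c_2|}
=\Bigl(\frac1{2\pi\sqrt3}-\frac1{18}\Bigr)\frac{c_3}{|c_2|}.
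\end{equation}
This agrees with \cite{Sch21}. The constant printed in Eq.~(31) of the arXiv version of \cite{BurLew09} lacks the term $-1/18$.

\begin{thebibliography}{99}

\bibitem{GerKis14}
W.~Gerstner, W.M. Kistler, R.~Naud, L.~Paninski, \emph{Neuronal Dynamics} (Cambridge University Press, Cambridge, 2014)

\bibitem{PleGer00}
H.E. Plesser, W.~Gerstner, Neural Comput. \textbf{12}, 367 (2000)

\bibitem{ChiGra08}
A.V. Chizhov, L.J. Graham, Phys. Rev. E \textbf{77}, 011910 (2008)

\bibitem{Sch21}
T.~Schwalger, Mapping input noise to escape noise in integrate-and-fire neurons: a level-crossing approach. Biol. Cybern. \textbf{115}, 539 (2021). arXiv:2109.07416

\bibitem{Lon62}
M.S. Longuet-Higgins, The distribution of intervals between zeros of a stationary random function. Phil. Trans. R. Soc. Lond. A \textbf{254}, 557 (1962)

\bibitem{BurLew09}
Y.~Burak, S.~Lewallen, H.~Sompolinsky, Stimulus-dependent correlations in threshold-crossing spiking neurons. Neural Comput. \textbf{21}, 2269 (2009). arXiv:0902.2037

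\bibitem{MeeAlb19}
A.~van Meegen, S.J. van Albada, A microscopic theory of intrinsic timescales in spiking neural networks (2019). arXiv:1909.01908

\bibitem{RawMor26}
S.~Rawat, F.~Morone, D.J. Heeger, S.~Martiniani, Exact variance and Fano factor for arbitrary level crossings in stationary Gaussian processes (2026). arXiv:2605.25278

\bibitem{Sle63}
D.~Slepian, On the zeros of Gaussian noise, in \emph{Time Series Analysis}, ed. by M.~Rosenblatt (Wiley, New York, 1963)

\bibitem{GotKal15}
F.~G\"otze, D.~Kaliada, D.~Zaporozhets, Correlation functions of real zeros of random polynomials (2015). arXiv:1510.00025

\bibitem{Won66}
E.~Wong, Some results concerning the zero-crossings of Gaussian noise. SIAM J. Appl. Math. \textbf{14}, 1246 (1966)

\bibitem{Sir08}
C.~Sire, Crossing intervals of non-Markovian Gaussian processes (2008). arXiv:0805.1564

\bibitem{Ric45}
S.O. Rice, Mathematical analysis of random noise. Bell Syst. Tech. J. \textbf{24}, 46 (1945)

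\bibitem{AzaWsc09}
J.M. Aza{\"\i}s, M.~Wschebor, \emph{Level Sets and Extrema of Random Processes and Fields} (Wiley, Hoboken, 2009)

\bibitem{Cuz75}
J.~Cuzick, Conditions for finite moments of the number of zero crossings for Gaussian processes. Ann. Probab. \textbf{3}, 849 (1975)

\bibitem{AncLet21}
M.~Ancona, T.~Letendre, Zeros of smooth stationary Gaussian processes. Electron. J. Probab. \textbf{26} (2021). arXiv:2007.03240

\end{thebibliography}

\end{document}
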